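# The Cost of Noisy Utilities in Min-Max Adaptive Cyber Defense

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how long a defender needs to identify a min-max defense, to accuracy $\Delta$, when attacks are hidden and utilities are measured with Gaussian noise of known variance $\sigma^2$. Without the noise, this is the persistent-attacker model of Zhu, Hu and Liu. Suppose the attacker explores at a constant rate $\epsilon$ and reaches each attack within $H$ explorations on average. Put $\kappa=(\sigma/\Delta)^2\min\{\ln\frac1{1-\epsilon},\ln H\}$. For large $H$, at most $H$ defenses, arbitrary real utilities and $\kappa\le\sqrt H$, we prove that the optimal time against history-dependent attackers is $\epsilon^{-1}H^{\Theta(1+\kappa^{1/3})}$. The same holds against Markov attackers when $\epsilon$ exceeds $1/2$ by a fixed margin. When $\epsilon$ is below $1/2$ by a fixed margin, the power $1/3$ becomes $1/4$ for these attackers. In particular, if one of $H$ attacks is drawn uniformly at every instant, any fixed ratio $\sigma/\Delta>0$ makes the optimal time $\exp(\Theta(\ln^{4/3}H))$, which is superpolynomial in the size of the game.

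**General Terms:** Algorithms, security, theory

**Keywords:** Adaptive cyber defense, min-max learning, measurement noise, lower bounds

## 1. INTRODUCTION

An adaptive defender reconfigures an information system according to the outcomes of earlier defenses. It usually cannot see which attack caused an outcome. If the attacker never stops changing its attack, a reasonable goal is to settle on a defense whose worst outcome is as good as possible.

Zhu, Hu and Liu [14] formulate this problem with Heartbleed as the guiding example. Their robust reinforcement learning algorithm records the worst utility seen under each defense and favors the defense with the best record. Their Theorem 5.1 states that it converges to the min-max set with probability arbitrarily close to one. The argument relies on exact measurements, for which one encounter with the worst attack is enough.

In this paper, we determine how far that guarantee extends to noisy measurements. The difficulty is that the defender cannot average the measurements belonging to one attack, because it does not know which ones they are.

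*Contributions.* Let $\epsilon$, $H$ and $\kappa$ be as in the abstract. For large $H$, between $2$ and $H$ defenses, arbitrary real utilities and $\kappa\le\sqrt H$, we obtain the following optimal times. Here $\eta>0$ is fixed, and the constants in the exponents depend only on $\eta$.

| Attacker | Exploration rate | Optimal time |
|---|---|---|
| History-dependent | $0<\epsilon\le1$ | $\epsilon^{-1}H^{\Theta(1+\kappa^{1/3})}$ |
| Markov | $\epsilon\ge\frac12+\eta$ | $\epsilon^{-1}H^{\Theta(1+\kappa^{1/3})}$ |
| Markov | $\epsilon\le\frac12-\eta$ | $\epsilon^{-1}H^{\Theta(1+\kappa^{1/4})}$ |

- We first prove the lower bounds, which apply to every defender. The fourth-root bound, and the superpolynomial bound at $\epsilon=1$, hold even when the attacker is known to explore uniformly. The general cube-root bound uses attackers that conceal the worst attack through the durations of their other attacks.

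- We then give an algorithm that matches these bounds. For comparison, the algorithm of [14] with a fixed exploration rate can favor a wrong defense until time $\exp(\Omega((\sigma/\Delta)^2\ln^2H))$ when $\sigma\ge\Delta$. Our estimator also improves the rate of [2, 6] for estimating the endpoint of a distribution under Gaussian noise.

## 2. RELATED WORK

Hu, Zhu, Chen and Liu [7] add measurement noise and convergence rates to the two-step algorithm of [14]. There every player runs that algorithm, and the target is the set of stochastically stable states. Garivier, Kaufmann and Koolen [5] identify a maximin action from noisy samples, but their learner chooses the actions of both players. Ito et al. [8] allow hidden opponent actions and bound the regret relative to the pure maximin value. Earning that value on average does not require finding a defense that guarantees it, which is our task.

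For independent attacks, estimating a worst utility is endpoint estimation under Gaussian noise. The closest results we know are those of Goldenshluger and Tsybakov [6] and Brunel, Klusowski and Yang [2]. They correct the maximum of $N$ samples and obtain error $(\ln N)^{-1/2}$, up to a factor $\ln\ln N$. Corollary 5.2 gives $(\ln\ln N)^2(\ln N)^{-3/2}$. This is consistent with the lower bound of [6], which, as noted in [2], concerns a modified model.

Several of our tools come from elsewhere. Moment matching is a standard route to lower bounds [3, 9, 12], and Lemma 4.1 is a version of an estimate in [12]. Anari et al. [1] show that $k$ leading coefficients of a real-rooted polynomial of degree $H$ determine its largest root only to relative accuracy about $(\ln H/k)^2$. Lemma 4.3 is a form of their lower bound, which we prove with a Bernstein–Szegő type construction [10]. Our filter follows the idea of the Dolph–Chebyshev window [4]. Block averaging for slowly changing hidden states appears in [13]. Cancelling a channel by signed sampling is used in quantum error mitigation [11], where the channel is known. Here it is unknown.

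## 3. PROBLEM FORMULATION

### 3.1 The system model

The defender has a set $\mathcal D$ of $n\ge2$ defenses and the attacker has a finite set $\mathcal A$ of attacks. The table $U:\mathcal D\times\mathcal A\to\mathbb R$ is arbitrary. As in [14], the defender prefers small utilities. At instant $t=1,2,\dots$, it deploys $d(t)$ and observes only

$$y(t)=U(d(t),a(t))+\sigma\xi(t),$$

where $\sigma>0$ and the $\xi(t)$ are independent standard normal variables.

After each instant, an independent coin makes the attacker *explore* with probability $\epsilon\in(0,1]$. If it does not explore, then $a(t+1)=a(t)$. Otherwise an unknown algorithm $\mathrm{ALG}_a$ chooses $a(t+1)$, possibly equal to $a(t)$. We consider two classes, corresponding to Sections 3.2 and 4.1 of [14].

- For a *history-dependent* attacker, $\mathrm{ALG}_a$ is any randomized function of the past defenses, attacks and coins.
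- For a *Markov* attacker, $\mathrm{ALG}_a$ draws from a fixed distribution determined by $(d(t),a(t))$.

The following assumption makes the irreducibility condition of [14] quantitative. Here $H\ge3$ is an integer.

**Assumption 3.1.** *After any history, if a defense $d$ is kept in place, the expected time until any given attack is in force is at most $H/\epsilon$.*

The *uniform attacker* has $H$ attacks and draws one uniformly at the start and at each exploration. It is Markov and satisfies the assumption.

### 3.2 The learning time

Let $M(d)=\max_aU(d,a)$. Call $d$ *$\Delta$-optimal* if $M(d)\le\min_{d'}M(d')+\Delta$. The defender knows $n,\epsilon,H,\sigma$ and $\Delta>0$.

Let $T_{\rm hist}$ be the least $T$ for which some defender, after $T$ instants, names a $\Delta$-optimal defense with probability at least $2/3$. This must hold for every $\mathcal A$, every $U$ and every history-dependent attacker satisfying Assumption 3.1. Define $T_{\rm Mark}\le T_{\rm hist}$ likewise for Markov attackers. Since a defender may name the defense it is about to deploy, lower bounds on these times also limit convergence in the sense of [14].

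We use the notation

$$L=\ln H,\qquad \lambda=\min\Big\{\ln\frac1{1-\epsilon},L\Big\},\qquad \kappa=\frac{\lambda\sigma^2}{\Delta^2},\qquad \ell=\lceil L/\lambda\rceil .$$

With the convention $0^0=1$, these satisfy

$$\lambda\ge\epsilon,\qquad L/\lambda\le\ell\le2L/\lambda,\qquad(1-\epsilon)^\ell\le1/H\le(1-\epsilon)^{\ell-1}.\tag{1}$$

For a signed measure, $\|\cdot\|$ denotes the total absolute mass. The Chebyshev polynomial $\mathcal T_k$ is defined by $\mathcal T_k(\frac{z+1/z}2)=\frac{z^k+z^{-k}}2$. It is bounded by one in absolute value on $[-1,1]$, and

$$\tfrac12(1+\sqrt{2x})^k\le\mathcal T_k(1+x)\le e^{k\sqrt{2x}}\qquad(x\ge0).\tag{2}$$

Fix $\eta\in(0,1/2)$. Unless stated otherwise, unspecified constants depend at most on $\eta$.

### 3.3 A motivating example

In the Heartbleed example of [14], a defense is a set of guarded pages, and the utility involves a count of malicious requests. Such counts fluctuate even under a fixed attack. Gaussian noise is an idealization of this fluctuation, and it can mislead the robust algorithm for a long time.

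Take the uniform attacker, two defenses and $\sigma\ge\Delta$. Defense $d_1$ always has utility $0$. Defense $d_2$ has utility $2\Delta$ under one attack and a sufficiently negative utility under the others. Only $d_1$ is $\Delta$-optimal. Run the robust algorithm on the measurements, with a fixed exploration rate $\epsilon_d\in(0,1/2]$.

Let $\bar\Phi$ be the normal tail. For $H\le t\le\exp(c(\sigma L/\Delta)^2)$, choose $x\le\sqrt{2\ln t}$ with $\bar\Phi(x)=\sqrt H/t$. As $H\to\infty$, the record of $d_1$ is below $\sigma x$ with probability at most $(1-\epsilon_d\sqrt H/t)^{t-2}=o(1)$. The normal hazard rate is at most $x+1$ on $(-\infty,x]$. So, for small $c$, the record of $d_2$ exceeds $\sigma x$ with probability at most

$$\frac tH\bar\Phi(x-2\Delta/\sigma)+o(1)\le H^{-1/2}e^{2\Delta(x+1)/\sigma}+o(1)=o(1).$$

At each such $t$, the algorithm therefore favors the wrong defense with probability $1-o(1)$.

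## 4. LOWER BOUNDS

### 4.1 Attackers

All attackers in this section ignore the defender. An *episodic source* consists of such an attacker and a row $u:\mathcal A\to\mathbb R$ with the following structure. Time splits into episodes, each ending at an exploration. During an episode of length $J$, the value $u(a(t))$ is a constant $X$, and the pairs $(J,X)$ are independent and identically distributed. The *signature* of the source is the law of $(J,X+\sigma\xi/\sqrt J)$, where $\xi$ is an independent standard normal variable.

The uniform attacker is episodic for any row, with every exploration ending an episode. We also use two other attackers. Their attacks are pairs $(x,q)$ with $q$ a positive integer, and $u(x,q)=x$. Each episode starts with a fresh draw $(x,q)$ from a distribution $\mu$.

- The *timer attacker* keeps its attack at any exploration following one of the first $2(q-1)\ell$ instants of the episode. The first later exploration ends the episode. This attacker is history-dependent.
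- The *counter attacker* moves from $(x,q)$ to $(x,q-1)$ when it explores with $q>1$. An exploration at $(x,1)$ ends the episode. This attacker is Markov.

In either case, let $w_q$ be the law of the length of an episode started at $(x,q)$. Then $w_1(j)=\epsilon(1-\epsilon)^{j-1}$.

### 4.2 Analysis

The first two lemmas reduce the lower bounds to matching moments.

**Lemma 4.1.** *Let $\nu$ be a signed measure on $[-s\sqrt k/4,\,s\sqrt k/4]$ whose moments of orders $0,\dots,k$ vanish. Then $\|\nu*\mathcal N(0,s^2)\|\le2^{-k}\|\nu\|$.*

**Proof:** Let $\varphi$ be the density of $\mathcal N(0,s^2)$. By Cauchy–Schwarz,

$$\|\nu*\varphi\|^2\le\int\frac{(\nu*\varphi)^2}{\varphi}=\iint e^{xx'/s^2}d\nu(x)\,d\nu(x')=\sum_{i>k}\frac{(\int x^id\nu)^2}{s^{2i}\,i!}.$$

Since $i!\ge(i/e)^i$, term $i$ is at most $\|\nu\|^2(e/16)^i\le\|\nu\|^24^{-i}$. Summing gives the bound. •

**Lemma 4.2.** *Suppose two episodic sources have $\max u_1\ge\max u_0+3\Delta$, and the difference of their signatures has norm at most $\delta$. Then they extend to two tables such that any defender succeeding on both with probability $2/3$ needs $\epsilon T\ge\frac2{3\delta}-1$.*

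**Proof:** Give $d_1$ the constant utility $\max u_0+3\Delta/2$. Give $d_2$ the row $u_0$ or $u_1$. Give all other defenses the constant utility $\max u_0+3\Delta$. The only $\Delta$-optimal defense is $d_2$ in the first table and $d_1$ in the second.

Reveal the episode boundaries, and a measurement of $d_2$ at every instant. The defender can simulate all other measurements. Given the length and the average measurement of an episode, its individual measurements have a law that does not depend on $X$. Hence the revealed episodes can be coupled in independent pairs, each differing with probability at most $\delta/2$.

Whether an episode of the first source starts by time $T$ depends only on earlier episodes. The expected number that do is at most $1+\epsilon T$. So the two outputs differ with probability at most $\delta(1+\epsilon T)/2$, and this must be at least $1/3$. •

For example, take the uniform attacker, $u_0\equiv0$, and $u_1$ equal to $3\Delta$ at one attack and $0$ elsewhere. Then $\delta\le2/H$, so

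$$\epsilon T\ge H/3-1.\tag{3}$$

This proves both theorems below when $\kappa$ is bounded by a constant.

The next lemma supplies harder rows for the uniform attacker; compare [1].

**Lemma 4.3.** *Let $H\ge16$, and let $k$ be even with $L\le k\le H^{1/4}$. There are $x_1,\dots,x_H\in[-1,1]$ and $x'_1,\dots,x'_H\in[-1,e]$ with equal power sums of orders $1,\dots,k$, such that $\max x'_i\ge1+L^2/(32k^2)$.*

**Proof:** Put $z_0=H^{-1/(4k)}$ and $m=\lfloor kH^{1/4}\rfloor+1$. Let $G$ be the degree-$k$ Taylor polynomial of $(1-z/z_0)^{-1/m}$ at zero. Its nonconstant coefficients lie in $(0,H^{1/4}/m]$, so $|G-1|<1$ on the closed unit disc. Set

$$h(z)=(1-z/z_0)G(z)^m=\sum_jh_jz^j .$$

Then $\deg h=1+km\le H$, $h_0=1$ and $h_1=\dots=h_k=0$. The only zero of $h$ in the closed unit disc is the simple zero $z_0$.

Let $p=\sum_jh_j\mathcal T_{H-j}$. Let the $x_i$ be the roots of $\mathcal T_H$ and the $x'_i$ those of $p$. Since $\deg(p-\mathcal T_H)<H-k$, Newton's identities give the equal power sums.

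We have $p(\cos\theta)=\operatorname{Re}(e^{-\mathrm iH\theta}h(e^{\mathrm i\theta}))$. By the argument principle and conjugate symmetry, the argument of $h(e^{\mathrm i\theta})$ has net increase $\pi$ over $[0,\pi]$. The argument of the product therefore starts at a multiple of $\pi$ and has net decrease $(H-1)\pi$. So $p$ has at least $H-1$ roots in $(-1,1)$.

At $x_0=(z_0+1/z_0)/2$ we have $2p(x_0)=z_0^Hh(1/z_0)<0$. The leading coefficient of $p$ is positive, so the remaining root exceeds $x_0=\cosh(L/(4k))\ge1+L^2/(32k^2)$. Since $k$ is even, the $k$-th power of this root is at most $\sum_ix_i^k\le H$. Thus the root is at most $e$. •

**Theorem 4.1.** *There are absolute constants $c,H_0>0$ with the following property. Let $H\ge H_0$ and $\kappa\le\sqrt H$. A defender that succeeds with probability $2/3$ on every table against the uniform attacker needs $\epsilon T\ge H^{c(1+\kappa^{1/4})}$. If $\epsilon=1$, it needs $T\ge H^{c(1+\kappa^{1/3})}$.*

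**Proof:** Let $k$ be the largest even integer at most $c_1L\kappa^{1/4}$, where $c_1$ is small. By (3), we may assume that $\kappa$ is large enough to give $k\ge L$. Also $k\le H^{1/4}$ for large $H$.

Multiply the two lists of Lemma 4.3 by $96\Delta(k/L)^2$ to obtain $u_0$ and $u_1$. Their maxima differ by at least $3\Delta$. Their entries have magnitude at most

$$R=96e\Delta(k/L)^2\le96ec_1^2\sigma\sqrt\lambda .$$

Let $j_0=\lceil k/\lambda\rceil\le2k/\lambda$. For small $c_1$, we have $R\le\frac\sigma4\sqrt{k/j}$ for all $j\le j_0$. The length $J$ is independent of $X$, and $\mathbb P(J>j_0)\le e^{-k}$. By Lemma 4.1, the signatures differ by at most $2\cdot2^{-k}+2e^{-k}$. Lemma 4.2 gives the first bound.

If $\epsilon=1$, then $J=1$ and $\lambda=L$. Choose $k$ using $c_1L\kappa^{1/3}$ instead. Again we may assume $L\le k\le H^{1/4}$. Now $R\le96ec_1^{3/2}\sigma\sqrt k\le\sigma\sqrt k/4$, and the same argument applies. •

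For $\epsilon<1$, this construction is limited by rare long episodes, whose values are measured accurately. We improve it by treating different lengths separately. The next lemma shows that the tail of $w_1$ can be reproduced with very small weights.

**Lemma 4.4.** *Consider the timer attacker with any $\epsilon$, or the counter attacker with $\epsilon\ge\frac12+\eta$. There are constants $B\in\mathbb N$ and $\zeta>1$, and signed combinations $S_i=\sum_{q\ge1}c_{i,q}w_q$ for $i\ge0$, such that*

$$S_0=w_1,\qquad S_i(j)=w_1(j)\ \text{ for }j>Bi\ell,\qquad|c_{i,q}|\le H^{-i}\zeta^{1-q}.$$

**Proof:** For the timer, take $S_i=(1-\epsilon)^{2i\ell}w_{i+1}$ and $B=\zeta=2$, and use (1).

For the counter, $w_q$ has generating function $\phi(z)^q$, where $\phi(z)=\epsilon z/(1-(1-\epsilon)z)$. Put

$$\rho=\frac{1-\epsilon}\epsilon\le\rho_0=\frac{1-2\eta}{1+2\eta},\qquad\chi(v)=\rho\,\frac{\rho+v}{1+\rho v}.$$

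The last fraction has modulus at most one on the unit disc. By compactness, there is $\zeta\in(1,1/\rho_0)$ such that its modulus is at most $\rho_0^{-1/2}$ for all $|v|\le\zeta$ and $0\le\rho\le\rho_0$. Thus $|\chi|\le\sqrt\rho$ on that disc.

Choose an even $B$ with $\rho_0^{B/2-1}\le1/2$. Then $\rho^{B/2}\le\rho/2\le1-\epsilon$. Define the coefficients by

$$v\chi(v)^{Bi\ell}=\sum_{q\ge1}c_{i,q}v^q .$$

Cauchy's estimate and (1) give the required bound on $c_{i,q}$.

Finally, $1-\chi(\phi(z))=(1-\rho^2)(1-(1-\epsilon)z)$. Hence $\chi(\phi(z))$ is affine in $z$, and the generating function of $w_1-S_i$ is

$$\phi(z)\big(1-\chi(\phi(z))^{Bi\ell}\big)=\epsilon z(1-\rho^2)\sum_{j=0}^{Bi\ell-1}\chi(\phi(z))^j .$$

This is a polynomial of degree at most $Bi\ell$. •

**Theorem 4.2.** *There are constants $c,H_0>0$ such that, for $H\ge H_0$, $\kappa\le\sqrt H$ and every $\epsilon\in(0,1]$,*

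$$\epsilon T_{\rm hist}\ge H^{c(1+\kappa^{1/3})}.$$

*If $\epsilon\ge\frac12+\eta$, the same bound holds for $T_{\rm Mark}$.*

**Proof:** Use the timer for the first statement and the counter for the second. Let $k=\lfloor c_1L\kappa^{1/3}\rfloor$, with $c_1$ small. By (3), we may assume $k\ge L$. Put $I=\lceil k/L\rceil$ and

$$R_i=\frac\sigma4\sqrt{\frac k{Bi\ell}}\qquad(1\le i\le I).$$

We proceed through three claims.

*Claim 1:* We have $3\Delta\le R_i$. There is a signed measure $\nu_i$ on $k+1$ points of $[-R_i,0]$, including $0$, which has the same moments as $\delta_{3\Delta}$ up to order $k$ and satisfies $\|\nu_i\|\le H^{i/8}$.

*Proof:* By (1), $\ell\Delta^2/\sigma^2\le2L/\kappa$. For small $c_1$ it follows that

$$\big(k\sqrt{12\Delta/R_i}\big)^4\le4608\,Bik^3L/\kappa\le(iL/8)^4.$$

Since $iL\le2k$, this gives $3\Delta\le R_i$.

Take the $k+1$ points of $[-R_i,0]$ where $\mathcal T_k(1+2x/R_i)=\pm1$. Give each point the value at $3\Delta$ of its Lagrange basis polynomial. Interpolation shows that the moments agree. The signs of the weights alternate in step with the values of $\mathcal T_k$. So $\|\nu_i\|=\mathcal T_k(1+6\Delta/R_i)\le H^{i/8}$ by (2). •

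Let $K=\lceil k/\ln\zeta\rceil$. Let $\mathcal A_0$ consist of all pairs $(x,q)$ with $x$ one of the points in Claim 1 and $1\le q\le K$. Write $a^*=(3\Delta,1)$. Let $\Sigma$ be the linear map taking a starting distribution $\mu$ to its signature. On signed measures, $\Sigma$ preserves total mass and does not increase the norm.

*Claim 2:* There is a signed measure $\Gamma$ on $\mathcal A_0$ of total mass one with $\|\Gamma\|=O(H^{1/8})$ and $\|\Sigma(\delta_{a^*}-\Gamma)\|=O(e^{-k/2})$.

*Proof:* Put $F_i=S_{i-1}-S_i$. Then $F_i$ is supported on $j\le Bi\ell$, its norm is $O(H^{1-i})$, and $w_1=S_I+\sum_{i\le I}F_i$. Define

$$\Gamma'(x,q)=\sum_{i\le I}\nu_i(x)(c_{i-1,q}-c_{i,q}).$$

Lemma 4.4 and Claim 1 give

$$\sum_x|\Gamma'(x,q)|\le2\zeta^{1-q}\sum_{i\ge1}H^{1-7i/8}\le4H^{1/8}\zeta^{1-q}.\tag{4}$$

The part of $\Sigma(\delta_{a^*}-\Gamma')$ with episode length $j$ is

$$\Big(S_I(j)\delta_{3\Delta}+\sum_{i\le I}F_i(j)(\delta_{3\Delta}-\nu_i)\Big)*\mathcal N(0,\sigma^2/j).$$

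If $F_i(j)\ne0$, then $R_i\le\frac\sigma4\sqrt{k/j}$, so Lemma 4.1 applies to term $i$. Summing over $j$ gives

$$\|\Sigma(\delta_{a^*}-\Gamma')\|\le O(H^{-I})+2^{-k}\sum_{i\le I}\|F_i\|(1+H^{i/8})=O(H^{1/8}2^{-k}).$$

Delete the entries of $\Gamma'$ with $q>K$. By (4), their norm is $O(H^{1/8}e^{-k})$. Since $\Sigma$ preserves total mass, the remaining mass is $1+O(H^{1/8}2^{-k})$. Adjust the weight of $(0,1)$ to make it exactly one, and call the result $\Gamma$. The claim follows because $k\ge L$ implies $H^{1/8}2^{-k}\le e^{-k/2}$. •

Write $\Gamma=\Gamma^+-\Gamma^-$ for the positive and negative parts, and let $\Lambda$ be the counting measure on $\mathcal A_0$. Since $\Gamma$ has mass one, the same $Z\ge1$ normalizes both

$$\mu_0=\frac{\Lambda+\Gamma^+}Z\quad\text{on }\mathcal A_0,\qquad\mu_1=\frac{\Lambda+\Gamma^-+\delta_{a^*}}Z\quad\text{on }\mathcal A_0\cup\{a^*\}.$$

*Claim 3:* The attackers defined by $\mu_0$ and $\mu_1$ satisfy Assumption 3.1.

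*Proof:* Each new episode begins with any given attack with probability at least $1/Z$. By (1), the expected remaining length of an episode is always at most $4KL/\epsilon$. So every expected hitting time is at most $4(1+Z)KL/\epsilon$. We have $k\le LH^{1/6}$, $K=O(k)$ and $Z=O(k^3+H^{1/8})$. Hence $4(1+Z)KL=O(L^5H^{2/3})$, which is at most $H$ for large $H$. •

The two rows have maxima $0$ and $3\Delta$. Since $\mu_1-\mu_0=(\delta_{a^*}-\Gamma)/Z$, their signatures differ by $O(e^{-k/2})$. Lemma 4.2 completes the proof. •

## 5. NOISE-TOLERANT LEARNING ALGORITHM

### 5.1 Algorithm

The defender estimates each $M(d)$ by keeping $d$ in place for many blocks of fixed length, called *probes*. Each probe returns a weight $w$, with $|w|\le W$, and an average $\bar y$ of some measurements. The noise in $\bar y$ has variance $s^2$.

Let $g=\lceil1/(2\epsilon)\rceil$. Every probe privately chooses a starting instant $t_0$ uniformly among the first $5Hg$ instants of its block.

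*Plain probes* are used against history-dependent attackers, with $k=\lceil11L(1+\kappa^{1/3})\rceil$. A plain probe averages $\ell$ consecutive measurements from $t_0$ and returns $w=1$. Thus $W=1$ and $s^2=\sigma^2/\ell$.

*Signed probes* are used against Markov attackers with $\epsilon\le\frac12-\eta$, with $k=\lceil11L(1+\kappa^{1/4})\rceil$. Their purpose is to imitate an attacker that does not move. Put $b=\max\{1,\lfloor1/(4\epsilon)\rfloor\}$ and $v=\max\{1/2,1-2\eta\}$. Let $J_0=O(k)$ be the least integer with $v^{J_0/2}(1-\sqrt v)^{-k}\le16^{-k}$. Write $(1-x)^{-1/b}=\sum_j\gamma_jx^j$, where $\gamma_j\ge0$, and define coefficients $\alpha_\tau$ by

$$\sum_{j_1+\dots+j_{kb}\le J_0}\ \prod_{i=1}^{kb}\gamma_{j_i}X_i(1-X_i^b)^{j_i}=\sum_\tau\alpha_\tau X_1^{\tau_1}\cdots X_{kb}^{\tau_{kb}}.\tag{5}$$

Every exponent $\tau_i$ is positive. With $W=\sum_\tau|\alpha_\tau|$, the probe draws $\tau$ with probability $|\alpha_\tau|/W$. It averages the measurements at the $kb$ instants $t_0+\tau_1+\dots+\tau_i$ and returns $w=W\operatorname{sign}\alpha_\tau$. Thus $s^2=\sigma^2/(kb)$.

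The outputs pass through a filter. Put $r=\max\{2s\sqrt k,\Delta\}$, and define coefficients $\beta_j$ and functions $f,h$ by

$$f(x)=\mathcal T_k\big(e^{(1-x^2/r^2)/2}\big)^2=\sum_{j=0}^{2k}\beta_je^{-jx^2/(2r^2)},$$

$$h(y)=\sum_{j=0}^{2k}\frac{\beta_j}{\sqrt{1-js^2/r^2}}\exp\Big(-\frac{jy^2}{2(r^2-js^2)}\Big).$$

From $N$ probes, the defender forms

$$G(\theta)=\frac1N\sum_{i=1}^Nw_ih(\bar y_i-\theta-r),\qquad\widehat M=\sup\{\theta:G(\theta)>3\},\tag{6}$$

where $\widehat M$ may be infinite.

**Algorithm 1: Noise-tolerant min-max learning, with failure probability $\delta$**

```
1  N ← ⌈32 · 256^k · W²⌉;
2  R ← least odd integer ≥ 8 ln(n/δ);
3  for each defense d do
4      repeat R times
5          run N probes with d and compute the estimate (6);
6      est(d) ← median of the R estimates;
7  deploy a defense minimizing est(d) from then on;
```

### 5.2 Analysis

The deployment schedule during learning is deterministic, so the attacks are independent of the noise and of the private choices of the probes. Each probe therefore returns $\bar y=\bar u+s\xi$. Here $\bar u$ is the average true utility, and $\xi$ is standard normal and independent of $(w,\bar u)$ and of the past.

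Call such a pair $(w,\bar y)$ *$p$-valid for $M$* if, conditionally on the past, there is a probability measure $\pi$ on $(-\infty,M]$ such that

$$\pi([M-\Delta/2,M])\ge p,\qquad\Big|\mathbb E[w\psi(\bar u)\mid\text{past}]-\int\psi\,d\pi\Big|\le16^{-k}\sup|\psi|\tag{7}$$

for every bounded measurable $\psi$. The first lemma holds for any $k\ge1$ and any sequence of valid pairs.

**Lemma 5.1.** *Suppose $N$ successive pairs are $p$-valid for $M$, and $k\sqrt{\Delta/(2r)}\ge\ln(21/p)$. Then $M-\Delta\le\widehat M\le M$ with probability at least $1-\sqrt2\,16^kW/\sqrt N$.*

**Proof:** By the recurrence $\mathcal T_{k+1}(x)=2x\mathcal T_k(x)-\mathcal T_{k-1}(x)$, the absolute coefficients of $\mathcal T_k(\sqrt e\,x)$ sum to at most $4^k$. Hence $\sum_j|\beta_j|\le16^k$ and $0\le f\le16^k$.

With $\omega_j\sim\mathcal N(0,j/r^2)$, we have

$$f(x)=\sum_j\beta_j\mathbb Ee^{\mathrm i\omega_jx},\qquad h(y)=\sum_j\beta_j\mathbb Ee^{\mathrm i\omega_jy+s^2\omega_j^2/2}.$$

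Since $js^2/r^2\le1/2$, we have $\mathbb Ee^{s^2\omega_j^2/2}\le\sqrt2$. It follows that $\mathbb Eh(x+s\xi)=f(x)$. It also follows that $h(y)=\int e^{\mathrm i\omega y}\hat h(d\omega)$ for a signed measure with $\|\hat h\|\le\sqrt2\,16^k$.

Let $\bar G(\theta)$ be obtained from $G(\theta)$ by replacing each summand with its conditional expectation. By (7), that expectation is within one of $\int f(x-\theta-r)\,d\pi(x)$. Since $f\le1$ on $(-\infty,-r]$, we get $\bar G(\theta)\le2$ for all $\theta\ge M$.

Now take $\theta=M-\Delta$ and $x\in[M-\Delta/2,M]$. The point $z=x-\theta-r$ satisfies $(1-z^2/r^2)/2\ge\Delta/(4r)$. By (2), and since $1+t\ge2^t$ on $[0,1]$,

$$f(z)\ge\tfrac14\,4^{k\sqrt{\Delta/(2r)}}\ge\frac{21}{4p}.$$

As $f\ge0$ everywhere, $\bar G(M-\Delta)\ge21/4-1>4$.

For each $\omega$, let $E(\omega)$ be the average of the martingale differences $w_ie^{\mathrm i\omega\bar y_i}-\mathbb E[w_ie^{\mathrm i\omega\bar y_i}\mid\text{past}]$. Then $\mathbb E|E(\omega)|^2\le W^2/N$, and so

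$$\mathbb E\sup_\theta|G(\theta)-\bar G(\theta)|\le\int\mathbb E|E(\omega)|\;|\hat h|(d\omega)\le\frac{\sqrt2\,16^kW}{\sqrt N}.$$

By Markov's inequality, the supremum is at most one with the stated probability. In that event $G\le3$ on $[M,\infty)$ and $G(M-\Delta)>3$. •

The next lemma shows that a signed probe cancels the motion of an unknown Markov attacker.

**Lemma 5.2.** *Let $P=(1-\epsilon)\mathrm I+\epsilon Q$, where $Q$ is stochastic and $\epsilon\le\frac12-\eta$. For a state $a_0$, let $\Pi_\tau(a_1,\dots,a_{kb})=\prod_iP^{\tau_i}(a_{i-1},a_i)$. Then*

$$\Big\|\sum_\tau\alpha_\tau\Pi_\tau-\delta_{(a_0,\dots,a_0)}\Big\|\le16^{-k}.$$

*Moreover, $W\le e^{O(k)}$, and $\sum_i\tau_i=O(k/\epsilon)$ whenever $\alpha_\tau\ne0$.*

**Proof:** Use the maximum absolute row sum as the matrix norm. The matrix $V=\mathrm I-P^b$ satisfies $\|V\|\le2b\epsilon\le v<1$. We claim that

$$\sum_{j\ge0}\gamma_jPV^j=\mathrm I.\tag{8}$$

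Keep $b$ fixed and replace $P$ by $\mathrm I+z(Q-\mathrm I)$. The left side is analytic on a complex neighborhood of $[0,\epsilon]$, since $\|V\|\le v$ along that segment. Near $z=0$, equation (8) is the power series identity $(1+x)((1+x)^b)^{-1/b}=1$ evaluated at $z(Q-\mathrm I)$. Analytic continuation proves the claim.

Apply (8) to each factor of $\prod_i\mathrm I(a_{i-1},a_i)$. This expresses the point mass as

$$\sum_{j_1,\dots,j_{kb}\ge0}\ \prod_i\gamma_{j_i}(PV^{j_i})(a_{i-1},a_i).$$

By (5), the terms with $\sum_ij_i\le J_0$ add up to $\sum_\tau\alpha_\tau\Pi_\tau$. A term with $\sum_ij_i=j$ has norm at most $v^j\prod_i\gamma_{j_i}$. The products $\prod_i\gamma_{j_i}$ with this total add up to the coefficient $A_j$ of $x^j$ in $(1-x)^{-k}$. The omitted terms therefore have norm at most

$$\sum_{j>J_0}A_jv^j\le v^{J_0/2}(1-\sqrt v)^{-k}\le16^{-k}.$$

Similarly, $W\le\sum_{j\le J_0}A_j2^j\le4^{J_0}\sum_jA_j2^{-j}=4^{J_0}2^k$. Finally, $\sum_i\tau_i\le b(k+J_0)$ and $b\le1/\epsilon$. •

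**Theorem 5.1.** *Let Assumption 3.1 hold with $H\ge420$, and let $0<\delta\le1/3$. With probability at least $1-\delta$, Algorithm 1 selects a $\Delta$-optimal defense. It takes at most*

$$\epsilon^{-1}\,n\ln(n/\delta)\,H^{C(1+\kappa^\gamma)}$$

*instants, for a constant $C$. Here $\gamma=1/3$ for history-dependent attackers with any $\epsilon$, and $\gamma=1/4$ for Markov attackers with $\epsilon\le\frac12-\eta$.*

**Proof:** Fix $d$ and an attack $a^*$ attaining $M(d)$. Condition on the history at the beginning of a probe. Since $H/\epsilon\le2Hg$, Markov's inequality shows that $a^*$ is reached within $4Hg$ instants with probability at least $1/2$. It then stays for $g$ instants with probability at least $1-(g-1)\epsilon\ge1/2$. Hence

$$\mathbb P(a(t_0)=a^*)\ge\frac14\cdot\frac g{5Hg}=\frac1{20H}.$$

For a plain probe, let $\pi$ be the conditional law of $\bar u$. By (1), it gives $M(d)$ mass at least $(1-\epsilon)^{\ell-1}/(20H)\ge1/(20H^2)$. For a signed probe, let $\pi$ be the conditional law of $U(d,a(t_0))$ and apply Lemma 5.2. In both cases the probe is $p$-valid for $M(d)$ with $p=1/(20H^2)$.

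Since $\ln(21/p)\le3L$, the condition of Lemma 5.1 follows from

$$k\ge5L\qquad\text{and}\qquad k^3\ge1296\,L^4s^2/\Delta^2.$$

Plain probes have $s^2/\Delta^2\le\kappa/L$. Signed probes have $s^2/\Delta^2\le8\kappa/k$, because $b\ge1/(8\epsilon)$ and $\lambda\ge\epsilon$. The chosen values of $k$ satisfy both inequalities, as $11^3>1296$ and $11^4>8\cdot1296$.

Each estimate thus lies in $[M(d)-\Delta,M(d)]$ with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, the median lies outside this interval with probability at most $e^{-R/8}\le\delta/n$. If all medians are correct, the selected defense $\hat d$ satisfies, for every $d$,

$$M(\hat d)\le\mathrm{est}(\hat d)+\Delta\le\mathrm{est}(d)+\Delta\le M(d)+\Delta .$$

There are $nRN$ probes, each of length $O((H+k)/\epsilon)$, and $N\le e^{O(k)}$. This gives the time bound. •

Theorems 4.1, 4.2 and 5.1, together with $T_{\rm Mark}\le T_{\rm hist}$, give the table in Section 1.

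**Corollary 5.1.** *Let $H$ be sufficiently large, $2\le n\le H$ and $\kappa\le\sqrt H$. Then $\epsilon T_{\rm hist}=H^{\Theta(1+\kappa^{1/3})}$ for every $\epsilon\in(0,1]$, and*

$$\epsilon T_{\rm Mark}=\begin{cases}H^{\Theta(1+\kappa^{1/4})},&\epsilon\le\frac12-\eta,\\[2pt]H^{\Theta(1+\kappa^{1/3})},&\epsilon\ge\frac12+\eta.\end{cases}$$

The filter also applies to the endpoint problem of [2, 6].

**Corollary 5.2.** *Fix $\sigma,c_0,x_0>0$ and $\alpha\ge0$. Suppose $X\le M$ almost surely and $\mathbb P(X\ge M-x)\ge c_0x^\alpha$ for $0<x\le x_0$. From $N$ independent copies of $X+\sigma\xi$, one can estimate $M$ with error $O((\ln\ln N)^2(\ln N)^{-3/2})$ and failure probability $O(N^{-1/4})$. The constants depend only on $\sigma,c_0,x_0,\alpha$.*

**Proof:** Take $w=1$, $s=\sigma$, $k=\lfloor(\ln N)/12\rfloor$ and $\Delta=C(\ln\ln N)^2(\ln N)^{-3/2}$. For large $N$, the samples are $p$-valid with $p=c_0(\Delta/2)^\alpha$. Then $\ln(21/p)=O(\ln\ln N)$, while $k\sqrt{\Delta/(2r)}$ has order $\sqrt C\ln\ln N$. Lemma 5.1 applies once $C$ is large, and $16^k\le N^{1/4}$. •

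## 6. DISCUSSION AND CONCLUSIONS

In the range of Corollary 5.1, we have determined the cost of Gaussian measurement noise for min-max learning, up to a constant factor in the exponent. The attacker's tendency to repeat its last attack is what makes polynomial time possible. For fixed $\sigma/\Delta$ and fixed $\epsilon<1$, the time is polynomial in $H$. At $\epsilon=1$ it is $\exp(\Theta(\ln^{4/3}H))$. Knowing that the attacker is Markov lowers the power of $\kappa$ below rate one half, but not above it.

Some cases remain open. For Markov attackers at $\epsilon=1/2$, our bounds only place the power of $\kappa$ between $1/4$ and $1/3$. The upper bounds hold for every $\kappa$, but we prove that they are tight only for $\kappa\le\sqrt H$. Finally, the hard tables have entries of order up to $\sigma\sqrt k$, so a smaller known range of utilities may allow faster learning.
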